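# Uniqueness and sharp finite element error bounds for the multiplier in elliptic optimal control problems with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measure-valued multiplier of an elliptic optimal control problem with a pointwise bound on the Euclidean norm of the gradient of the state. Although the adjoint equation prescribes only its divergence, the multiplier is shown to be unique for an $L^r$ cost, $r>d$, without control constraints. If the bound is inactive at the boundary, linear finite elements on quasi-uniform meshes approximate it with order $h^{1/2}$ in the dual of $C^2$. An example shows that this order cannot be improved in general.

**Mathematics Subject Classification.** Primary 49K20; Secondary 49M25, 65N30.

**Keywords.** Elliptic optimal control, gradient constraints, Lagrange multiplier, error estimates.

## 1. Introduction

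This paper is concerned with the Lagrange multiplier of a control problem in which the gradient of the state is bounded pointwise. The multiplier is a vector measure $\mu$ which tells where the bound restricts the optimization, and by how much. Deckelnick and Hinze [8] estimate the errors in control and state for linear and for Raviart–Thomas elements. Their analysis needs only a bound on the mass of the discrete multipliers. In their computations, however, this mass appears to tend to that of $\mu$, and the supports gather around the contact set [8, Table 3 and Figure 3]. We ask whether the discrete multipliers converge, and at what rate.

For constraints on the values of the state, the adjoint equation expresses the multiplier through the state and the adjoint state. Here it only yields $\operatorname{div}\mu$, so it is not even clear that there is a single candidate for the limit. For an $L^r$ cost with $r>d$ and no control constraints we prove the following.

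- The multiplier is unique if the gradient is confined to a convex body with $C^1$ boundary and with the origin in its interior (Theorem 3.2). For $r\ge3$, uniqueness fails for suitable data whenever the boundary of the body is not $C^1$ (Proposition 3.4).
- For a Euclidean ball and quasi-uniform meshes, the multipliers of both schemes in [8] converge weakly-$*$, together with their total variations (Theorem 4.1).
- If in addition the constraint is inactive on $\partial\Omega$, the error in the dual of $C^2$ is $O(h^{1/2})$ for linear elements, $d=2,3$ (Theorem 4.5). For Raviart–Thomas elements and $d=2$, every order below $1/2$ is attained (Theorem 4.6).
- For linear elements, $d=2$ and $r=4$, there are fixed data and quasi-uniform meshes for which the errors in the multiplier and in the state are both of exact order $h^{1/2}$ (Theorem 5.1).

The main idea is to recover $\mu$ from its divergence by integrating test functions along the straight lines determined by $\nabla y$. The resulting functions depend on $\nabla y$ and are too rough for the adjoint equation. A sign condition in the optimality system allows us to control their regularization.

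We conclude with some comments on earlier work. The optimality conditions are due to Casas and Fernández [5], and error bounds for control and state are given in [7, 8, 12, 13]. The regularity of multipliers is studied in [4] for derivative constraints in one dimension and in [6] for constraints on the values of the state. We are not aware of a published uniqueness theorem or convergence rate for the present multiplier when $d\ge2$.

The measure $|\mu|$ solves an equation of Monge–Kantorovich type. Uniqueness of the transport density is known for integrable data [1, 11], whereas our data are distributions, as in [2]. Several of our tools have antecedents. Localized translations are used as in Savaré [15], and the passage to test functions depending on $\nabla y$ is a renormalization in the spirit of DiPerna and Lions [9]. Estimating difference quotients of a gradient against a minimizing measure, and lifting that measure to phase space, are ideas from weak KAM theory; see Evans and Gomes [10].

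## 2. Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded $C^{1,1}$ domain and
$$\mathcal Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y .$$
The coefficients belong to $C^\infty(\bar\Omega)$, the matrix $A=(a_{ij})$ is symmetric and positive definite, and $a_0\ge0$. We write $Sw$ for the solution of $\mathcal Ay=w$ with zero boundary values, so that
$$\|Sw\|_{W^{2,q}}\le C_q\|w\|_{L^q},\qquad 1<q<\infty. \tag{2.1}$$
For use in Section 5 we also admit the Laplacian on a square, where (2.1) follows by reflection. The $L^2$ norm is denoted by $\|\cdot\|$.

Let $\mathcal B\subset\mathbb R^d$ be compact and convex with $0\in\operatorname{int}\mathcal B$. Given $y_0\in L^2(\Omega)$ and $\alpha>0$, put $G(s)=\frac\alpha r|s|^r$ and consider
$$\min_{u\in K}J(u)=\frac12\|y-y_0\|^2+\int_\Omega G(u),\qquad y=Su,\quad \nabla y(\bar\Omega)\subset\mathcal B. \tag{2.2}$$
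As in [8] there are two cases:

**(I)** $r=2$ and $K=\{a\le u\le b\}$, where some $\hat u\in K$ satisfies $\nabla S\hat u(\bar\Omega)\subset\operatorname{int}\mathcal B$;

**(II)** $r>d$ and $K=L^r(\Omega)$.

Let $q_0=4$ in case (I), $q_0=r$ in case (II), and $Z=W^{2,q_0}(\Omega)\cap W_0^{1,q_0}(\Omega)\subset C^1(\bar\Omega)$. Problem (2.2) has a unique solution $u$. By the multiplier rule for convex problems (see [5] and [8, Theorem 2.1]), an admissible $u$ is this solution if and only if there are $p\in L^{q_0'}(\Omega)$ and $\mu\in\mathcal M(\bar\Omega)^d$ with
$$\int_{\bar\Omega}\nabla z\cdot d\mu=\int_\Omega p\,\mathcal Az-\int_\Omega(y-y_0)z\qquad\forall z\in Z, \tag{2.3}$$
$$\int_\Omega(p+G'(u))(\tilde u-u)\ge0\qquad\forall\tilde u\in K, \tag{2.4}$$
$$\int_{\bar\Omega}(\mathbf z-\nabla y)\cdot d\mu\le0\qquad\forall\mathbf z\in C(\bar\Omega;\mathcal B). \tag{2.5}$$
Write $\mu=n\lambda$ with $\lambda=|\mu|$ and $|n|=1$. Taking $\mathbf z=\nabla y+\varphi(\xi-\nabla y)$ with $0\le\varphi\le1$ and $\xi\in\mathcal B$, we find that for $\lambda$-a.e. $x$
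$$n(x)\cdot(\nabla y(x)-\xi)\ge0\qquad\forall\xi\in\mathcal B. \tag{2.6}$$
In particular $\mu$ is supported in the contact set $\Gamma=\{x\in\bar\Omega:\nabla y(x)\in\partial\mathcal B\}$.

Finally, let $\beta(s,t)=G(s)-G(t)-G'(t)(s-t)$ and $V(s)=|s|^{r/2-1}s$. Both $\beta(s,t)$ and the square of $W=|V(s)-V(t)|$ are comparable to $(|s|+|t|)^{r-2}|s-t|^2$. Hence
$$W^2\le C\beta(s,t),\qquad |s-t|^{r/2}+|t|^{r/2-1}|s-t|\le CW,\qquad |G'(s)-G'(t)|\le C\big(|t|^{r/2-1}W+W^{2/r'}\big). \tag{2.7}$$
By Hölder's inequality, $\|G'(v)-G'(w)\|_{L^{r'}}\le C\|V(v)-V(w)\|$ on bounded subsets of $L^r(\Omega)$.

## 3. Uniqueness of the multiplier

Fix $\eta\in C_c^\infty(\Omega)$. For small $\zeta\in\mathbb R^d$ the map $\Phi_\zeta(x)=x+\eta(x)\zeta$ is a diffeomorphism of $\bar\Omega$. Put $P_\zeta w=\frac12(w\circ\Phi_\zeta+w\circ\Phi_{-\zeta})$. Since the terms of first order in $\zeta$ cancel,
$$\Big|\int_\Omega (P_\zeta w-w)\Big|\le C|\zeta|^2\|w\|_{L^1},\qquad \|P_\zeta w-w\|\le C|\zeta|^2\|w\|_{H^2}. \tag{3.1}$$

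By the chain rule and Taylor's formula, $\mathcal A(w\circ\Phi_\zeta)=(\mathcal Aw+L_\zeta w+R_\zeta w)\circ\Phi_\zeta$. Here $L_\zeta$ and $R_\zeta$ are second order operators, $L_\zeta$ is linear in $\zeta$, and the coefficients of $R_\zeta$ are $O(|\zeta|^2)$. We also have
$$\int_\Omega\pi\,(g\circ\Phi_\zeta)=\int_\Omega\pi g+\int_\Omega(\pi-\pi\circ\Phi_\zeta)\,(g\circ\Phi_\zeta)+O(|\zeta|\,\|\pi g\|_{L^1}).$$
Applying this to $g=L_\zeta w$ and $\pm\zeta$ gives, for $w\in Z$ and $\pi\in L^{q_0'}(\Omega)$,
$$\Big|\int_\Omega\pi\,(\mathcal AP_\zeta w-P_\zeta\mathcal Aw)\Big|\le C|\zeta|\,\omega(\pi,\zeta)\|w\|_Z, \tag{3.2}$$
where
$$\omega(\pi,\zeta)=|\zeta|\,\|\pi\|_{L^{q_0'}}+\sum_\pm\|\pi\circ\Phi_{\pm\zeta}-\pi\|_{L^{q_0'}}\longrightarrow0\qquad(\zeta\to0).$$

**Lemma 3.1.** *Let $(p,\mu)$ satisfy (2.3)–(2.5), and define*
$$\Theta(\zeta)=\int_{\bar\Omega}n\cdot(\nabla y-P_\zeta\nabla y)\,d\lambda+\frac12\sum_\pm\int_\Omega\beta(u\circ\Phi_{\pm\zeta},u).$$
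*All integrands are nonnegative, and $\Theta(\zeta)=o(|\zeta|)$. If $\nabla\eta=0$ on $\Gamma$, then $\Theta(\zeta)\le C|\zeta|\,\omega(p,\zeta)$.*

*Proof.* The signs follow from (2.6) and the convexity of $G$. We use $z=y-P_\zeta y$ in (2.3). Its gradient is
$$\nabla z=\nabla y-P_\zeta\nabla y-\tfrac12\big[\zeta\cdot(\nabla y\circ\Phi_\zeta-\nabla y\circ\Phi_{-\zeta})\big]\nabla\eta .$$
The last term is uniformly $o(|\zeta|)$, and it vanishes where $\nabla\eta=0$. By (3.1) and (3.2), the right hand side of (2.3) equals $\int_\Omega p(u-P_\zeta u)+O(|\zeta|\,\omega(p,\zeta)+|\zeta|^2)$. Since $P_\zeta u\in K$, (2.4) yields
$$\int_\Omega p(u-P_\zeta u)\le\int_\Omega G'(u)(P_\zeta u-u)=\int_\Omega\big(P_\zeta G(u)-G(u)\big)-\frac12\sum_\pm\int_\Omega\beta(u\circ\Phi_{\pm\zeta},u).$$
The first integral on the right is $O(|\zeta|^2)$ by (3.1). If $p\neq0$, these $O(|\zeta|^2)$ terms are bounded by $C|\zeta|\,\omega(p,\zeta)$, and both claims follow. If $p=0$, we add $|\zeta|$ to the definition of $\omega$, which affects none of its uses below. ∎

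From now on $\rho$ is the standard radial mollifier, positive on the open unit ball, and $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$. We set
$$M_\epsilon=\int\rho_\epsilon(\zeta)P_\zeta\,d\zeta,\qquad y_\epsilon=M_\epsilon y .$$
On the set where $\eta=1$, $M_\epsilon$ is convolution with $\rho_\epsilon$.

**Theorem 3.2.** *Suppose that $\partial\mathcal B$ is of class $C^1$. Then for given $p$ at most one measure $\mu$ satisfies (2.3) and (2.5), provided that (2.4) holds. In particular, in case (II) the multiplier is unique.*

*Proof.* Let $N(\xi)$ be the outer unit normal of $\mathcal B$, extended continuously to $\xi\ne0$ with homogeneity zero. Note that $\xi\cdot N(\xi)>0$. By (2.6), two multipliers for the same $p$ have the form $\mu_i=n\lambda_i$ with the same $n=N(\nabla y)$. The signed measure $\sigma=\lambda_1-\lambda_2$ is supported in $\Gamma$ and satisfies
$$\int_{\bar\Omega}n\cdot\nabla z\,d\sigma=0\qquad\forall z\in Z. \tag{3.3}$$

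Let $F=F(x,\xi)\in C_c^\infty(\Omega\times\mathbb R^d)$. Choose $\eta=1$ near the projection $\Omega'$ of its support onto $\Omega$. For $x\in\Omega'\cap\Gamma$, the symmetry of the Hessian gives
$$D^2y_\epsilon(x)\,n(x)=\int\nabla\rho_\epsilon(\zeta)\;n(x)\cdot\big(\nabla y(x-\zeta)-\nabla y(x)\big)\,d\zeta .$$
The scalar factor in the integrand has one sign. Therefore, by Lemma 3.1 applied to $\mu_i$,
$$\int_{\Omega'}|D^2y_\epsilon\, n|\,d\lambda_i\le C\epsilon^{-1}\sup_{|\zeta|\le\epsilon}\Theta(\zeta)\longrightarrow0 .$$
Inserting $z=F(x,\nabla y_\epsilon)$ into (3.3) and letting $\epsilon\to0$, we obtain
$$\int_\Omega N(\nabla y)\cdot F_x(x,\nabla y)\,d\sigma=0. \tag{3.4}$$
By mollification, (3.4) extends to all $F\in C_c(\Omega\times\mathbb R^d)$ with continuous $F_x$.

Now let $x_0\in\Gamma\cap\Omega$, $\xi_0=\nabla y(x_0)$ and $n_0=N(\xi_0)$. The state vanishes at both ends of the maximal open segment in $\Omega$ through $x_0$ with direction $n_0$. By Rolle's theorem this segment contains a point $x_1=x_0+\ell n_0$ with $\nabla y(x_1)\cdot n_0=0$. In particular $\nabla y(x_1)\ne\xi_0$.

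For smooth $\psi$ supported sufficiently close to $(x_0,\xi_0)$, the function
$$F(x,\xi)=\int_0^\ell\psi(x-tN(\xi),\xi)\,dt$$
is admissible in (3.4), and
$$N(\xi)\cdot F_x(x,\xi)=\psi(x,\xi)-\psi(x-\ell N(\xi),\xi).$$
The last term is supported near $(x_1,\xi_0)$, so it vanishes on the graph of $\nabla y$. Thus $\int\psi(x,\nabla y(x))\,d\sigma=0$ for all such $\psi$, and $\sigma=0$ near $x_0$.

It follows that $\sigma$ is concentrated on $\partial\Omega$. With $z=\varphi y$, $\varphi\in C^\infty(\bar\Omega)$, (3.3) becomes $\int_{\partial\Omega}\varphi\,N(\nabla y)\cdot\nabla y\,d\sigma=0$. Hence $\sigma=0$. In case (II), $p=-G'(u)$ is itself unique. ∎

**Remark 3.3.** In case (I), $p$ is unique if $a<u<b$ a.e. in a relative neighbourhood of $\Gamma$. Indeed, the difference $\pi$ of two adjoint states vanishes there. Splitting $z\in Z$ into a part supported in this neighbourhood and a part vanishing near $\Gamma$ shows that $\int_\Omega\pi\mathcal Az=0$.

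The smoothness assumption cannot be dropped. In particular, componentwise bounds behave differently from the Euclidean bound.

**Proposition 3.4.** *In case (II) let $r\ge3$, and suppose that $\mathcal B$ has two different outer unit normals $n_1,n_2$ at some $\xi_0\in\partial\mathcal B$. Then for some $y_0\in L^\infty(\Omega)$ the multiplier is not unique.*

*Proof.* Since $n_i\cdot\xi_0>0$, the normals are linearly independent. Let $x_0\in\Omega$ and $c(x)=\kappa(\kappa-|x-x_0|)_+$ with small $\kappa>0$. Mollifying $\max\{-c,\min\{c,\xi_0\cdot(x-x_0)\}\}$ gives $y\in C_c^\infty(\Omega)$ with $\nabla y\in\mathcal B$ everywhere and $\nabla y=\xi_0$ on a ball $U$.

Put $u=\mathcal Ay$ and $p=-G'(u)\in W^{2,\infty}(\Omega)$. For $0\le\varphi\in C_c^\infty(U)$, $\varphi\not\equiv0$, let
$$\mu=\varphi(n_1+n_2)\,dx,\qquad y_0=y-\mathcal Ap-\operatorname{div}\mu .$$
Then (2.3)–(2.5) hold. They still hold after adding to $\mu$ the divergence free field $(\partial_{n_2}\psi)n_1-(\partial_{n_1}\psi)n_2$, for any sufficiently small $\psi\in C_c^\infty(\{\varphi>0\})$. ∎

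## 4. Finite element discretization

In the rest of the paper we consider case (II) with $\mathcal B=\{|\xi|\le\delta\}$. Then $\nabla y=\delta n$ holds $\lambda$-a.e. Let $\mathcal T_h$ be a quasi-uniform family of triangulations of $\Omega$, with $h$ sufficiently small.

Both schemes of [8] are described by two linear maps: the discrete state $S_hw$, and a piecewise constant approximation $D_hw$ of $\nabla Sw$. For continuous piecewise linear elements, $D_hw$ is the elementwise mean of $\nabla S_hw$. For the lowest order Raviart–Thomas method it is the elementwise mean of $A^{-1}\mathbf v_h$, where $\mathbf v_h$ is the discrete flux. We use the estimates
$$\|(S-S_h)w\|\le Ch\|w\|,\qquad \|(\nabla S-D_h)w\|_{L^\infty}\le C_qh^{1-d/q}|\log h|\,\|w\|_{L^q}\quad(d<q<\infty), \tag{4.1}$$
and, for linear elements,
$$\|(S-S_h)w\|_{L^r}\le Ch^2\|w\|_{L^r}. \tag{4.2}$$
For the mixed method see [8, (3.9) and Lemma 3.4]. For linear elements see [14] and [3, Chapter 8]; on a curved domain we assume that the boundary elements are treated so that these standard estimates hold.

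The discrete problem reads
$$\min_{u\in L^r(\Omega)}J_h(u)=\frac12\|S_hu-y_0\|^2+\int_\Omega G(u)\qquad\text{subject to } |D_hu|\le\delta .$$
Let $u_h$ be its solution, $y_h=S_hu_h$ and $p_h=-G'(u_h)$. Let $(\mu_T)_{T\in\mathcal T_h}$ be any associated multiplier [8, Lemmas 3.1 and 3.5]. We regard it as the measure $\mu_h=n_h\lambda_h$, $\lambda_h=|\mu_h|$, which has mass $\mu_T$ at a fixed interior point of each $T$. The optimality conditions become
$$\int_{\bar\Omega}D_hw\cdot d\mu_h=\int_\Omega p_hw-\int_\Omega(y_h-y_0)S_hw\quad\forall w\in L^r(\Omega),\qquad D_hu_h=\delta n_h\quad\lambda_h\text{-a.e.} \tag{4.3}$$

**Theorem 4.1.** *For both schemes, $\mu_h\rightharpoonup^*\mu$ and $|\mu_h|\rightharpoonup^*|\mu|$ as measures on $\bar\Omega$. In particular $\sum_T|\mu_T|\to|\mu|(\bar\Omega)$.*

*Proof.* By (4.1), $(1-o(1))u$ is admissible for the discrete problem. Hence $u_h$ is bounded in $L^r$, and $(1-o(1))u_h$ is an admissible minimizing family for (2.2). Uniform convexity gives $u_h\to u$ in $L^r$. Consequently $p_h\to p$ in $L^{r'}$, and $D_hu_h\to\nabla y$ uniformly. Taking $w=u_h$ in (4.3) and $z=y$ in (2.3) we get
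$$\delta\lambda_h(\bar\Omega)=\int_\Omega p_hu_h-\int_\Omega(y_h-y_0)y_h\longrightarrow\delta\lambda(\bar\Omega).$$
Any weak-$*$ cluster point $\tilde\mu$ satisfies (2.3), by (4.1) and (4.3). It also satisfies (2.5), because
$$\int\nabla y\cdot d\tilde\mu=\delta\lim\lambda_h(\bar\Omega)\ge\delta|\tilde\mu|(\bar\Omega).$$
Theorem 3.2 gives $\tilde\mu=\mu$. Every cluster point of $\lambda_h$ dominates $\lambda$ and has the same mass, so it equals $\lambda$. ∎

**Remark 4.2.** The test problem in [8] has an additional discontinuous source term and is not literally of the form (2.2). Its contact set is the unit circle, to which $\nabla y$ is normal. Uniqueness then follows directly from (3.3) with $z=(1-|x|^2)\varphi$, and the proof above carries over. This explains the limit observed in [8, Table 3].

To obtain rates we assume from now on that
$$|\nabla y|<\delta\quad\text{on }\partial\Omega. \tag{4.4}$$
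Errors are measured in the norms
$$\|\nu\|_{-k}=\sup\Big\{\int\boldsymbol\varphi\cdot d\nu\;:\;\|\boldsymbol\varphi\|_{C^k(\mathbb R^d)}\le1\Big\}.$$
Constants may depend on the data, but not on $h$ or on the choice of $\mu_h$.

Choose open sets with $\Gamma\subset U\Subset U'\Subset\Omega$, and let $\eta=1$ on $U'$. Since $D_hu_h\to\nabla y$ uniformly, $\mu_h$ is supported in $U$. Below, $\epsilon\le\epsilon_0$, where $\epsilon_0$ is small and fixed. For $x\in U$ and a unit vector $e$ define
$$\gamma_\epsilon(x,e)=\delta-e\cdot\nabla y_\epsilon(x)=\int\rho_\epsilon(\zeta)\big(\delta-e\cdot\nabla y(x+\zeta)\big)\,d\zeta\in[0,2\delta].$$

**Lemma 4.3.** *We have $V(u)\in H^1_{loc}(\Omega)$, $y\in W^{2,3r}_{loc}(\Omega)$ and*
$$\|V(u\circ\Phi_\zeta)-V(u)\|+\omega(p,\zeta)\le C|\zeta|,\qquad\int\gamma_\epsilon(x,n(x))\,d\lambda\le C\epsilon^2. \tag{4.5}$$
*Moreover, for $x\in U$ and $|e|=1$, the following bounds hold on $B_\epsilon(x)$:*
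$$|\nabla y_\epsilon-\delta e|+\epsilon|D^2y_\epsilon|+\epsilon^2|D^3y_\epsilon|\le C\gamma_{4\epsilon}(x,e)^{1/2},\qquad\epsilon|D^2y_\epsilon\, e|\le C\gamma_{4\epsilon}(x,e). \tag{4.6}$$

*Proof.* Since $p=-G'(u)$, (2.7) gives $\omega(p,\zeta)\le C|\zeta|+C\Theta(\zeta)^{1/2}$. Lemma 3.1 then implies $\Theta(\zeta)\le C|\zeta|^2$, and (4.5) follows. As $U'$ may be taken arbitrarily large, $V(u)\in H^1_{loc}\subset L^6_{loc}$. Thus $u\in L^{3r}_{loc}$, and interior regularity applies to $y$.

The mean of the nonnegative function $\delta-e\cdot\nabla y$ over $B_{2\epsilon}(x)$ is at most $C\gamma_{4\epsilon}(x,e)$. Furthermore $|\nabla y-\delta e|^2\le2\delta(\delta-e\cdot\nabla y)$. We obtain (4.6) by differentiating $\rho_\epsilon*(\nabla y-\delta e)$ and $\rho_\epsilon*(\delta-e\cdot\nabla y)$. ∎

### 4.1. Linear elements

We need the interior estimate of Schatz and Wahlbin [16, Theorem 1.2], combined with interpolation. Let $B_\epsilon(x)\Subset\Omega$ with $\epsilon\ge Ch$. Suppose that $z-z_h$ is Galerkin orthogonal to all finite element functions supported in this ball. Then for $1\le q\le\infty$
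$$\|\nabla(z-z_h)\|_{L^\infty(B_{\epsilon/2}(x))}\le Ch\|D^2z\|_{L^\infty(B_\epsilon(x))}+C\epsilon^{-1-d/q}\|z-z_h\|_{L^q(B_\epsilon(x))}. \tag{4.7}$$
Only the size and the quasi-uniformity constant of the mesh in the ball enter. With (4.2) and $r>d$, this gives for $z\in Z$, $\epsilon\ge\sqrt h$ and a.e. $x\in U$, including the atoms of $\mu_h$,
$$|\nabla z-D_h\mathcal Az|(x)\le Ch\big(\|D^2z\|_{L^\infty(B_\epsilon(x))}+\|z\|_Z\big). \tag{4.8}$$

Let us abbreviate
$$E=\|V(u)-V(u_h)\|,\qquad\Theta_h(\epsilon)=\int\gamma_\epsilon(x,n_h(x))\,d\lambda_h .$$
The next lemma is a discrete counterpart of (4.5).

**Lemma 4.4.** *For linear elements and under (4.4),*
$$E^2+\|y-y_h\|^2+\Theta_h(4\sqrt h)\le Ch .$$

*Proof.* Let $\sqrt h\le\epsilon\le\epsilon_0$. On $\Gamma$ we have, by (4.2),
$$|\nabla M_\epsilon Su_h|\le|\rho_\epsilon*\nabla y_h|+C\epsilon^{-1-d/r}\|Su_h-y_h\|_{L^r}\le\delta+C\epsilon^2. \tag{4.9}$$
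Insert $z=y-M_\epsilon Su_h$ into (2.3). Using (4.9), (3.1), (3.2), (4.1) and (4.5), we find
$$-C\epsilon^2\le\int_\Omega G'(u)(M_\epsilon u_h-u)+\int_\Omega(y-y_0)(y_h-y).$$
By convexity and (3.1), the first integral is at most $\int_\Omega(G(u_h)-G(u))+C\epsilon^2$. Hence
$$J(u)-J_h(u_h)+\tfrac12\|y-y_h\|^2\le C\epsilon^2. \tag{4.10}$$

Next we take $w=u_h-\mathcal Ay_\epsilon$ in (4.3). Note that
$$\omega(p_h,\zeta)\le\omega(p,\zeta)+C\|p-p_h\|_{L^{r'}}+C|\zeta|\le C(|\zeta|+E)$$
and that $\|S_h\mathcal Ay_\epsilon-y\|\le C\epsilon^2$. Thus (3.2) gives
$$\int(\delta-n_h\cdot D_h\mathcal Ay_\epsilon)\,d\lambda_h\le\int_\Omega G'(u_h)(M_\epsilon u-u_h)+\int_\Omega(y_h-y_0)(y-y_h)+C\epsilon(\epsilon+E).$$
For $|\zeta|\le\epsilon$, (2.7) and (4.5) show that $\int_\Omega\beta(u\circ\Phi_\zeta,u_h)\ge cE^2-C\epsilon^2$. Together with (3.1), this bounds the first integral on the right by $\int_\Omega(G(u)-G(u_h))-cE^2+C\epsilon^2$. After absorbing the term $C\epsilon E$ we arrive at
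$$J_h(u_h)-J(u)+cE^2+\Theta_h(\epsilon)\le C\epsilon^2+\int|\nabla y_\epsilon-D_h\mathcal Ay_\epsilon|\,d\lambda_h. \tag{4.11}$$

By (4.8), (4.6) and the boundedness of $\lambda_h$, the last integral is at most $Ch+Ch\epsilon^{-1}\Theta_h(4\epsilon)^{1/2}$. Adding (4.10) and (4.11) yields
$$cE^2+\tfrac12\|y-y_h\|^2+\Theta_h(\epsilon)\le C\epsilon^2+C\epsilon\,\Theta_h(4\epsilon)^{1/2}.$$
Let $Q$ be the supremum of $\epsilon^{-2}\Theta_h(\epsilon)$ over $[\sqrt h,4\epsilon_0]$. It is finite, and the quotient is bounded uniformly in $h$ on $[\epsilon_0,4\epsilon_0]$. Hence $Q\le C+CQ^{1/2}$, so that $Q\le C$. Now choose $\epsilon=\sqrt h$. ∎

**Theorem 4.5.** *For linear elements and under (4.4),*
$$\|\mu-\mu_h\|_{-2}\le Ch^{1/2},\qquad\|\mu-\mu_h\|_{-1}\le Ch^{1/4}.$$

*Proof.* Let $\epsilon=\sqrt h$ and $\|\boldsymbol\varphi\|_{C^2}\le1$. The function
$$F(x,s,\xi)=\int_0^{s/\delta^2}\xi\cdot\boldsymbol\varphi(x-t\xi)\,dt$$
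has bounded derivatives up to order two on bounded sets, uniformly in $\boldsymbol\varphi$. It satisfies
$$\xi\cdot F_x+\delta^2F_s=\xi\cdot\boldsymbol\varphi(x). \tag{4.12}$$
Fix $\chi\in C_c^\infty(U')$ with $\chi=1$ near $\bar U$, and set
$$z=\chi\,F(x,y_\epsilon,\nabla y_\epsilon).$$

We first show that $\nabla z$ may replace $\boldsymbol\varphi$. For $x\in U$ and $|e|=1$,
$$e\cdot\nabla z=e\cdot F_x+F_s\,e\cdot\nabla y_\epsilon+F_\xi\cdot D^2y_\epsilon\,e .$$
Comparing with (4.12) at $\xi=\delta e$ and using (4.6), we get
$$|e\cdot(\nabla z-\boldsymbol\varphi)|\le C\big(|\nabla y_\epsilon-\delta e|+|D^2y_\epsilon\,e|\big)\le C\big(\epsilon+\epsilon^{-1}\gamma_{4\epsilon}(x,e)\big).$$
With $e=n(x)$ and $e=n_h(x)$, (4.5) and Lemma 4.4 give
$$\Big|\int(\nabla z-\boldsymbol\varphi)\cdot d\mu\Big|+\Big|\int(\nabla z-\boldsymbol\varphi)\cdot d\mu_h\Big|\le C\epsilon. \tag{4.13}$$

Let $H(x)$ be the mean of $|D^2y|$ over $B_\epsilon(x)$. It is bounded in $L^{3r}(U')$ by Lemma 4.3, and
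$$|D^2z|\le C\big(1+|D^2y_\epsilon|^2+|D^3y_\epsilon|\big)\le C(1+\epsilon^{-1}H). \tag{4.14}$$
In particular $\|z\|_Z\le C/\epsilon$. The first inequality in (4.14) and (4.6) also give $|D^2z|\le C(1+\epsilon^{-2}\gamma_{4\epsilon}(x,e)^{1/2})$ on $B_\epsilon(x)$. Therefore, by (4.8),
$$\int|\nabla z-D_h\mathcal Az|\,d\lambda_h\le Ch\big(\epsilon^{-1}+\epsilon^{-2}\Theta_h(4\epsilon)^{1/2}\big)\le C\epsilon. \tag{4.15}$$

Subtracting (4.3) with $w=\mathcal Az$ from (2.3) yields
$$\int\nabla z\cdot d\mu-\int D_h\mathcal Az\cdot d\mu_h=\int_\Omega(p-p_h)\mathcal Az-\int_\Omega(y-y_h)z-\int_\Omega(y_h-y_0)(z-S_h\mathcal Az).$$
The last two terms are $O(\epsilon)$ by Lemma 4.4 and (4.1). For the first, (2.7) and Lemma 4.4 give
$$\int_\Omega|p-p_h|\,|\mathcal Az|\le C\epsilon\,\big\||u|^{r/2-1}\mathcal Az\big\|+C\epsilon^{2/r'}\|\mathcal Az\|_{L^r}. \tag{4.16}$$

The third derivatives of $y_\epsilon$ enter $\mathcal Az$ only through $\sum_{i,j}a_{ij}\partial_{ijk}y_\epsilon$. Moving $a_{ij}$ inside the convolution and using the state equation, we see that this sum equals $-\partial_k\rho_\epsilon*u+O(1+H)$. Hence, on the support of $\chi$,
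$$|\mathcal Az|\le C\big(1+H^2+|\nabla\rho_\epsilon*u|\big).$$
Since $2r\le3r$ and $(r-2)+4\le3r$, both $\|1+H^2\|_{L^r(U')}$ and $\||u|^{r/2-1}(1+H^2)\|_{L^2(U')}$ are bounded. Furthermore,
$$|\nabla\rho_\epsilon*u|(x)\le C\epsilon^{-1-d}\int_{|\zeta|<\epsilon}|u(x+\zeta)-u(x)|\,d\zeta .$$
By (2.7) and (4.5) this implies
$$\big\||u|^{r/2-1}\nabla\rho_\epsilon*u\big\|_{L^2(U')}\le C,\qquad\|\nabla\rho_\epsilon*u\|_{L^r(U')}\le C\epsilon^{2/r-1}.$$
As $\frac2{r'}+\frac2r-1=1$, the right hand side of (4.16) is at most $C\epsilon$. Together with (4.13) and (4.15), this proves the first estimate. The second follows by mollifying a $C^1$ test field at scale $h^{1/4}$. ∎

### 4.2. Raviart–Thomas elements

In two dimensions the interior estimate can be avoided at the price of an arbitrarily small loss.

**Theorem 4.6.** *Let $d=2$ and assume (4.4). For the Raviart–Thomas scheme and every $\kappa\in(0,\frac12)$,*
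$$\|\mu-\mu_h\|_{-2}\le C_\kappa h^{1/2-\kappa}.$$

*Proof.* By Lemma 4.3, $u\in L^q_{loc}(\Omega)$ for all $q<\infty$. Near $\partial\Omega$, (2.3) is the Dirichlet problem $\mathcal Ap=y-y_0\in L^2$, so $p$ and $u$ are bounded there. Thus $y\in W^{2,q}(\Omega)$ for all finite $q$.

Put $\epsilon_h=h^{1/2-\kappa}$ and fix $q>\max\{r,1/\kappa\}$. By (4.1) and the $L^r$ estimate in the proof of [8, Lemma 3.4], combined with Poincaré's inequality on each element,
$$\|(\nabla S-D_h)w\|_{L^\infty}\le C\epsilon_h^2\|w\|_{L^q},\qquad\|(\nabla S-D_h)w\|_{L^r}\le C\epsilon_h^2\|w\|_{L^r}. \tag{4.17}$$

In Section 4.1, linear elements were used only in (4.9), in estimating the last term of (4.11), and in (4.15). Let $\epsilon\ge\epsilon_h$. Splitting $u_h=u+(u_h-u)$ and using (4.17), we replace (4.9) by
$$|\nabla M_\epsilon Su_h|\le\delta+C\epsilon^2+C\epsilon^{2-2/r}E^{2/r}\quad\text{on }\Gamma .$$
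By Young's inequality, the last term can be absorbed by $cE^2$ in (4.11) at the cost of $C\epsilon^2$. The last term of (4.11) is $O(\epsilon^2)$ by (4.17). Hence
$$E^2+\|y-y_h\|^2+\Theta_h(4\epsilon_h)\le C\epsilon_h^2 .$$
Finally, for $\epsilon=\epsilon_h$, (4.14) gives $\|z\|_{W^{2,q}}\le C/\epsilon$, so (4.15) follows from (4.17). The rest of the proof of Theorem 4.5 is unchanged. ∎

## 5. An example

We now show that the exponent $1/2$ in Theorem 4.5 is the best possible, even for arbitrarily smooth test fields. The multiplier in the example lies on a segment parallel to $\nabla y$. A change of mesh size at distance $O(\sqrt h)$ from this segment changes the solution by the same order.

**Theorem 5.1.** *Let $\Omega=(-2,2)^2$, $\mathcal A=-\Delta$, $r=4$ and $\alpha=\delta=1$. There are a Lipschitz function $y_0$, for which (4.4) holds, and a quasi-uniform family of triangulations such that, for linear elements, every choice of $\mu_h$ and every $k\ge2$,*
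$$\liminf_{h\to0}h^{-1/2}\|y-y_h\|>0,\qquad\liminf_{h\to0}h^{-1/2}\|\mu-\mu_h\|_{-k}>0 .$$

*Proof.* **The data.** Choose functions $f,g\in C_c^\infty(-1,1)$ and $m$ as follows.

- $g$ is even, $g(t)=1-t^2$ near $0$, and $0\le g(t)<1$ for $t\ne0$.
- $|f'|\le1$, $\|f\|_{L^\infty}$ is small, and $f'=1$, $f>0$ on a compact interval $I$.
- $0\le m\in C_c^\infty(\operatorname{int}I)$ is nonzero and sufficiently small in $C^2$.

Put
$$y(x)=\Big(f(x_1)+\frac{m'(x_1)}{144f(x_1)^2}|x_2|^3\Big)g(x_2),\qquad u=-\Delta y,\qquad p=-u^3 .$$
Since $1-g^2\ge cx_2^2$ and $|g'|\le C|x_2|$ in $\Omega$, the smallness conditions ensure that
$$|\nabla y|\le1-c_1x_2^2\quad\text{in }\Omega \tag{5.1}$$
with $c_1>0$. On $I\times\{0\}$ we have $\nabla y=e_1$ and $u=2f>0$.

Across the line $x_2=0$ the derivative $\partial_2u$ jumps by $-m'/(12f^2)$, so $\partial_2(u^3)$ jumps by $-m'$. Define $y_0=y-\Delta(u^3)$ separately on the two sides of this line. This function is even in $x_2$ and smooth up to the line on each side, hence Lipschitz. Integration by parts gives
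$$\int m\,\partial_1z(x_1,0)\,dx_1=\int_\Omega\nabla p\cdot\nabla z-\int_\Omega(y-y_0)z\qquad\forall z\in W_0^{1,\infty}(\Omega). \tag{5.2}$$
Thus $u$ is optimal, and $\mu=m\,e_1\,dx_1$ on $\{x_2=0\}$. The functions $y$, $u$ and $y_0$ are supported in $(-1,1)^2$.

**The meshes.** Start with a uniform partition into squares, cut by parallel diagonals. Move its vertices by a fixed diffeomorphism which is the identity near $\partial\Omega$ and the rotation by $\pi/8$ on $B_{3/2}(0)$. Let $h$ be the diameter of the triangles in this disc. Their edges make an angle of at least $\pi/8$ with $e_1$.

Refine regularly $\ell$ times all triangles meeting $\{x_2\le0\}$. In each neighbouring triangle with hanging nodes, join all nodes on its boundary to the barycentre.

Finally, fix $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on $[-\frac32,\frac32]^2$, and move each vertex $x$ to $x+b\psi(x)e_2$. Call the result $\mathcal T_h^b$, where $-\sqrt h\le b\le\Lambda\sqrt h$. The numbers $\ell$ and $\Lambda$ are chosen below. For small $h$ these meshes are quasi-uniform with a constant depending only on $\ell$. Hence the results of Section 4 hold uniformly in $b$, and in particular $\nabla y_h\to\nabla y$ uniformly.

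Let $j(b)$ be the discrete optimal value. In Steps 1 and 2 the constants $c$ and $C$ are independent of $\ell$ and $\Lambda$, while the $o$-terms may depend on both.

**Step 1.** *We have $j(-\sqrt h)\ge J(u)+c_0h$, with $c_0>0$ independent of $\ell$.*

Write $j(-\sqrt h)-J(u)=\theta h$ and take $z=y-y_h$ in (5.2). The Ritz projection of $p\in H_0^1(\Omega)$ has $L^2$ error $o(h)$, so $\int_\Omega\nabla p\cdot\nabla y_h=\int_\Omega pu_h+o(h)$. This gives
$$\int m\,(1-\partial_1y_h(x_1,0))\,dx_1+\int_\Omega\beta(u_h,u)+\tfrac12\|y-y_h\|^2=\theta h+o(h).$$
If the line $x_2=0$ is replaced by $x_2=s$ with $|s|\le2h$, the first integral changes by $o(h)$. To see this, integrate by parts in $x_1$ and use that $\partial_2y_h=o(1)$ in this strip.

Let $I''\Subset I'$ be intervals with $m\ge c$ on $I'$, and put $\Sigma=I'\times[-2h,2h]$. Since $1-\partial_1y_h\ge0$, we conclude that
$$\int_\Sigma(1-\partial_1y_h)\le C(\theta+o(1))h^2,\qquad\|u-u_h\|_{L^4}^4\le C(\theta+o(1))h. \tag{5.3}$$

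The triangles meeting $\Sigma$ have not been refined. Let $v_h$ be the sum of the nodal basis functions of the vertices in $I''\times[-h,h]$. It is supported in $\Sigma$, and $\int_\Omega uv_h\ge ch$.

The jump of $\nabla y_h$ across an edge is normal to that edge. Because of the angle condition, it is bounded by $C$ times the jump of $\partial_1y_h$. It is therefore bounded by $C$ times the sum of the two adjacent values of $1-\partial_1y_h$. Integrating by parts elementwise,
$$\int_\Omega u_hv_h=\int_\Omega\nabla y_h\cdot\nabla v_h\le Ch^{-1}\int_\Sigma(1-\partial_1y_h).$$
With (5.3) and $|\Sigma|\le Ch$ we obtain
$$c\le C(\theta+o(1))+C(\theta+o(1))^{1/4},$$
which proves the claim.

**Step 2.** *For suitable $\ell$ and $\Lambda$ we have $j(\Lambda\sqrt h)\le J(u)+\frac12c_0h$.*

Let $b=\Lambda\sqrt h$. We apply (4.7) with $\epsilon=\frac12\sqrt h$ and $q=4$ to $y\in W^{2,\infty}(\Omega)$ and $S_hu$. At points of $[-1,1]^2$ with $x_2\le(\Lambda-1)\sqrt h$, the ball lies in the refined region, and
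$$|\nabla(y-S_hu)|\le C2^{-\ell}h+o(h).$$
At the other points of $[-1,1]^2$ this error is at most $C_\ell h$. By (5.1), $|\nabla S_hu|\le1$ at those points if $c_1(\Lambda-1)^2\ge C_\ell$. Outside $[-1,1]^2$ we have $\nabla S_hu=o(1)$.

Hence $u/(1+C2^{-\ell}h)$ is admissible for small $h$. By (4.2), $j(b)\le J(u)+C2^{-\ell}h+o(h)$. We now fix $\ell$ large, and then $\Lambda$.

**Step 3.** *The error in the state.*

Eliminating the control by duality gives
$$j(b)=\min_{|\nabla v_h|\le1}\ \max_{q_h}\ \Big\{\frac12\|v_h-y_0\|^2+\int_\Omega\nabla v_h\cdot\nabla q_h-\frac34\int_\Omega|q_h|^{4/3}\Big\}.$$
Here $v_h$ and $q_h$ range over the finite element space, and the unique saddle point is $(y_h,-p_h)$. We identify functions on different meshes $\mathcal T_h^b$ by their nodal values.

The triangles in $[-\frac54,\frac54]^2$ are merely translated as $b$ varies. On all other triangles the constraint is inactive and, by convexity, may be dropped. The admissible set is then independent of $b$. By the envelope theorem $j$ is differentiable, and $j'(b)$ is obtained by differentiating the expression in braces at fixed nodal values.

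The mesh velocity has bounded gradient, supported in a fixed compact subset $O'$ of $O=\Omega\setminus[-1,1]^2$. Consequently
$$\Big|j'(b)+\int_\Omega(y_h-y_0)\,\partial_2y_0\Big|\le C\int_{O'}\big(y_h^2+|\nabla y_h|\,|\nabla p_h|+|p_h|^{4/3}\big). \tag{5.4}$$
By Lemma 4.4, $\int_O(y_h^2+|p_h|^{4/3})\le Ch$. Let $1_O$ be the indicator function of $O$. The function $p_h-S_h(1_Oy_h)$ is discretely harmonic in $O$. Thus (4.7), with $z=0$ and balls of fixed radius, gives $\|\nabla p_h\|_{L^2(O')}\le C\sqrt h$. Since $\nabla y_h\to0$ uniformly on $O'$, the right hand side of (5.4) is $o(\sqrt h)$.

By symmetry, $\int_\Omega(y-y_0)\partial_2y_0=0$. Steps 1 and 2 and the mean value theorem provide a $b_h$ with $-j'(b_h)\ge c\sqrt h$. On the meshes $\mathcal T_h^{b_h}$ we therefore have
$$\int_\Omega(y_h-y)\,\partial_2y_0\ge c\sqrt h, \tag{5.5}$$
which proves the first assertion.

**Step 4.** *The error in the multiplier.*

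Suppose that $\|\mu-\mu_h\|_{-k}=o(\sqrt h)$ along a sequence. By Lemma 4.4 and (2.7), we may assume that
$$h^{-1/2}(y_h-y)\rightharpoonup w,\qquad h^{-1/2}u(u_h-u)\rightharpoonup v\qquad\text{in }L^2(\Omega).$$
We have
$$p-p_h=3u^2(u_h-u)+3u(u_h-u)^2+(u_h-u)^3,$$
and the last two terms are $O(h^{3/4})$ in $L^1(\Omega)$.

Let $z$ be a Dirichlet eigenfunction of the square; it extends smoothly to $\mathbb R^2$. Subtract (4.3), tested with $-\Delta z$, from (2.3), and divide by $\sqrt h$. Using (4.1) with $q>4$, we find in the limit
$$\int_\Omega3uv\,(-\Delta z)+\int_\Omega wz=0 .$$
Hence $Sw=-3uv$. Since $\|y_h-Su_h\|\le Ch$ and $S$ is symmetric,
$$\|w\|^2=\lim h^{-1/2}\int_\Omega w\,S(u_h-u)=\lim h^{-1/2}\int_\Omega(Sw)(u_h-u)=-3\|v\|^2 .$$
Thus $w=0$, which contradicts (5.5). ∎

**Remark 5.2.** The meshes above depend on the position of the contact set. Faster convergence for particular data or meshes, such as the first order observed for the state in [8, Table 2], is not excluded. We have not proved a rate without (4.4) or in case (I), and we do not claim that the exponent $1/4$ for $\|\cdot\|_{-1}$ is sharp.
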